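# The Exact Range of the Jensen-Shannon Divergence Between Gaussian Measures on Hilbert Space With Given Geometric Jensen-Shannon Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric Jensen-Shannon divergence is used in place of the Jensen-Shannon divergence because it has a closed form between Gaussian measures. We determine exactly what the first says about the second, for equal weights and equivalent nondegenerate Gaussian measures on a separable Hilbert space of any dimension. Among pairs with a given geometric divergence, the Jensen-Shannon divergence is largest precisely when the covariances are equal. It is smallest precisely when the means are equal and the covariances differ by an operator of rank at most one. Both extremes, and all values between them, occur on the real line. The same holds with the Jeffreys divergence in place of the geometric one, and the upper bound also holds with the Chernoff information. As consequences, we obtain optimal bounds on Kullback-Leibler and higher order Rényi divergences in terms of the Jensen-Shannon divergence, and two-sided bounds for arbitrary Gaussian measures observed in white noise.

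## 1 Introduction

We begin with the divergences to be compared. The Jensen-Shannon divergence [11] between probability measures $P,Q$ is
$$\mathrm{JS}(P\|Q)=\tfrac12\mathrm{KL}\Big(P\Big\|\tfrac{P+Q}2\Big)+\tfrac12\mathrm{KL}\Big(Q\Big\|\tfrac{P+Q}2\Big).$$
It is the mutual information between a fair bit and a sample drawn from $P$ or $Q$ according to that bit.

**Geometric mixtures.** Let $P,Q$ be equivalent, with densities $p,q$, and put $Z_\theta=\int p^{1-\theta}q^\theta$. Their geometric mixture $(PQ)^G$ has density $\sqrt{pq}/Z_{1/2}$. Nielsen [14] introduced the geometric Jensen-Shannon divergence
$$\mathrm{JS}_G(P\|Q)=\tfrac12\mathrm{KL}(P\|(PQ)^G)+\tfrac12\mathrm{KL}(Q\|(PQ)^G).$$
Weighted versions exist, but only the weight $1/2$ is considered here. We also use the Jeffreys divergence and the Chernoff information,
$$J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P),\qquad \mathrm{Ch}(P,Q)=\max_{0\le\theta\le1}(-\log Z_\theta).$$
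Expanding the definition gives [15, Proposition 3]
$$\mathrm{JS}_G=\tfrac14J+\log Z_{1/2}.\tag{1}$$

**The comparison problem.** Between Gaussian measures, $\mathrm{JS}_G$ has a closed form. This is due to Nielsen [14] on $\mathbb R^n$ and to Minh and Nielsen [13] on Hilbert space. Since $\mathrm{JS}_G$ stands in for $\mathrm{JS}$, we ask which values $\mathrm{JS}$ can take once $\mathrm{JS}_G$ has been computed.

For general measures, the identity $\mathrm{JS}_G=\mathrm{JS}+\mathrm{KL}(\frac{P+Q}2\|(PQ)^G)$ gives $\mathrm{JS}\le \mathrm{JS}_G$ (see [15]), and there is no positive lower bound. Indeed, between Bernoulli laws with parameters $0<\epsilon'\le\epsilon$ we have $\mathrm{JS}=O(\epsilon)$, while $\mathrm{JS}_G$ takes every nonnegative value as $\epsilon'$ varies. For Gaussian measures, Theorem 1 gives the complete answer, which does not depend on the dimension.

**Related work.** Harremoës and Vajda [7] described the joint range of two $f$-divergences over all pairs of measures by a reduction to two-point laws. Dorent, Golland and Wells [4] applied this to $\mathrm{JS}$ and $\mathrm{KL}$. That reduction leaves the Gaussian family, and $\mathrm{JS}_G$ is not an $f$-divergence.

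For Gaussians with equal covariances, $\mathrm{JS}$ is an increasing function of the Mahalanobis distance [16]. Computable bounds on entropies of mixtures are given in [9, 17], and estimates of total variation up to constant factors in [3]. Zhang et al. [20] found the sharp relation between the two directions of $\mathrm{KL}$ for Gaussians, with extremal pairs of rank one. Both of those quantities are sums over coordinates, whereas $\mathrm{JS}$ is not.

**Methods.** We start from a Fourier representation of $\mathrm{JS}$ of the kind used by Fuglede and Topsøe [5].

For the upper bound, we write $\log2-\mathrm{JS}$ as a positive combination of testing errors, using the classical Gaussian mixture representation of the hyperbolic secant (see [1]). Each error is bounded by comparing harmonic measures along a path of steepest descent, as in Löwner's lemma. This path is familiar from saddle point approximation [12]. It is the spine of a Rogers function in the sense of Kwaśnicki [10], who also integrates by parts along it. Normal comparisons of a similar form for particular one-dimensional families appear in [6].

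The lower bound is variational. It uses Prékopa's theorem [18] and sign change arguments from total positivity [8].

## 2 Background for the infinite-dimensional setting

Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension. A Gaussian measure $\mathcal N(m,C)$ is nondegenerate if $\ker C=\{0\}$.

**Equivalence of Gaussian measures.** By the Feldman-Hájek theorem [2], nondegenerate measures $\mu_i=\mathcal N(m_i,C_i)$, $i=0,1$, are equivalent if and only if
$$m_1-m_0\in\mathrm{range}(C_0^{1/2}),\qquad C_1=C_0^{1/2}(I-S)C_0^{1/2},$$
with $S$ self-adjoint and Hilbert-Schmidt and $I-S>0$. Take an orthonormal basis with $(I-S)\phi_k=v_k\phi_k$, and put $h_k=\langle C_0^{-1/2}(m_1-m_0),\phi_k\rangle$. Then [13, Theorem 6]
$$\frac{d\mu_1}{d\mu_0}=\prod_k\frac{d\mathcal N(h_k,v_k)}{d\mathcal N(0,1)}(W_k),\tag{2}$$
where the white noise coordinates $W_k$ are independent and standard normal under $\mu_0$. By Scheffé's lemma, the product converges in $L^1(\mu_0)$.

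**Closed form of the geometric divergence.** Let $C_*$ be a nondegenerate covariance operator. Suppose that $\mu_i=\mathcal N(C_*^{1/2}x_i,\,C_*^{1/2}T_iC_*^{1/2})$, with $T_i>0$ and $T_i-I$ Hilbert-Schmidt. Put
$$T=2(T_0^{-1}+T_1^{-1})^{-1},\qquad x=\tfrac12T(T_0^{-1}x_0+T_1^{-1}x_1).$$
Then Theorems 3 and 4 of [13] give
$$\mathrm{JS}_G(\mu_0\|\mu_1)=\frac14\sum_{i=0,1}\Big\{\|T^{-1/2}(x_i-x)\|^2-\log\mathrm{det}_2(T^{-1}T_i)\Big\},\tag{3}$$
where $\mathrm{det}_2$ is the Hilbert-Carleman determinant.

## 3 Sharp Bounds Between Equivalent Gaussian Measures

Throughout this section, $\mu_i=\mathcal N(m_i,C_i)$, $i=0,1$, are equivalent nondegenerate Gaussian measures on $\mathcal H$. The bounds are given by a location pair and a scale pair on the real line:
$$\mathcal L(c)=\mathrm{JS}\big(\mathcal N(0,1)\,\|\,\mathcal N(\sqrt{8c},1)\big),\quad c\ge0,$$
$$\mathcal S(v)=\mathrm{JS}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,v)\big),\quad v\ge1.$$
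Both functions increase continuously and strictly from $0$ to $\log2$. The location pair has $\mathrm{JS}_G=J/8=\mathrm{Ch}=c$. The scale pair has $J=(v-1)^2/(2v)$, and its geometric divergence is
$$\mathcal G(v)=\frac{(v-1)^2}{8v}-\frac12\log\frac{1+v}{2\sqrt v},$$
which increases strictly from $0$ to $\infty$.

**Theorem 1 (Exact range of the Jensen-Shannon divergence).** *Let $G=\mathrm{JS}_G(\mu_0\|\mu_1)$. Then*
$$\mathcal S(\mathcal G^{-1}(G))\ \le\ \mathrm{JS}(\mu_0\|\mu_1)\ \le\ \mathcal L(G).\tag{4}$$
*Equality holds on the right if and only if $C_0=C_1$. It holds on the left if and only if $m_0=m_1$ and $\mathrm{rank}(C_1-C_0)\le1$. For each $G\geq 0$, every value in this interval is attained by two Gaussian measures on $\mathbb R$.*

As $G\to0$, expanding Eq. (10) below shows that the endpoints are $G-7G^2+O(G^3)$ and $G-G^2+O(G^3)$.

Each half of Theorem 1 follows from a stronger inequality.

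**Theorem 2 (Upper bound).** *We have $\mathrm{Ch}\le J/8\le\mathrm{JS}_G$ for the pair $(\mu_0,\mu_1)$, and*
$$\mathrm{JS}(\mu_0\|\mu_1)\le\mathcal L(\mathrm{Ch}(\mu_0,\mu_1)).$$
*Equality holds in the last inequality if and only if $C_0=C_1$.*

**Theorem 3 (Lower bound).** *Let $v\ge1$ satisfy $(v-1)^2/(2v)=J(\mu_0,\mu_1)$. Then*
$$\mathrm{JS}(\mu_0\|\mu_1)\ge\mathcal S(v),$$
*with equality if and only if $m_0=m_1$ and $\mathrm{rank}(C_1-C_0)\le1$.*

Thus the location and scale pairs are also extremal at a given Jeffreys divergence.

**Bounds on unbounded divergences.** Let $D_\theta(\mu_1\|\mu_0)=(\theta-1)^{-1}\log Z_\theta$ be the Rényi divergence, with $D_1=\mathrm{KL}$. At a given Jensen-Shannon divergence, one pair maximizes all orders $\theta\ge1$ simultaneously.

**Corollary 1.** *Let $v=\mathcal S^{-1}(\mathrm{JS}(\mu_0\|\mu_1))$. For every $\theta\ge1$,*
$$D_\theta(\mu_1\|\mu_0)\le D_\theta\big(\mathcal N(0,v)\,\|\,\mathcal N(0,1)\big).$$
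*In particular, $\mathrm{KL}(\mu_1\|\mu_0)\le\frac12(v-1-\log v)$.*

## 4 Sharp Bounds From the Regularized Geometric Jensen-Shannon Divergence

Now let $\mu_i=\mathcal N(m_i,C_i)$ be arbitrary Gaussian measures on $\mathcal H$, possibly degenerate or mutually singular. For $\gamma>0$, put
$$C_\gamma=2\Big[\sum_{i=0,1}(C_i+\gamma I)^{-1}\Big]^{-1},\qquad m_\gamma=\tfrac12C_\gamma\sum_{i=0,1}(C_i+\gamma I)^{-1}m_i.$$
The regularized divergence of [13, Definition 1], with weight $1/2$, is
$$\mathrm{JS}^\gamma_G(\mu_0\|\mu_1)=\frac14\sum_{i=0,1}\Big\{\|C_\gamma^{-1/2}(m_i-m_\gamma)\|^2-\log\mathrm{det}_2[C_\gamma^{-1}(C_i+\gamma I)]\Big\}.$$

It controls the information that survives the addition of white noise of intensity $\gamma$. To represent the noisy observation in $\mathcal H$, fix an injective positive trace class operator $K$ and set
$$\mu_i^\gamma=\mathcal N\big(K^{1/2}m_i,\ K^{1/2}(C_i+\gamma I)K^{1/2}\big).$$

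**Corollary 2.** *With $G=\mathrm{JS}_G^\gamma(\mu_0\|\mu_1)$,*
$$\mathcal S(\mathcal G^{-1}(G))\le\mathrm{JS}(\mu_0^\gamma\|\mu_1^\gamma)\le\mathcal L(G).$$
*Both bounds are attained for every $G\ge0$ and $\gamma>0$.*

## 5 Proofs of Main Results

### 5.1 Spectral representation of the divergences

For an equivalent pair as in Section 2, define
$$a_k=\frac{v_k-1}{v_k+1}\in(-1,1),\qquad w_k=\frac{h_k^2(v_k+1)}{16v_k}\ge0,\qquad U(a)=\frac{a^2}{4(1-a^2)}.$$
Then $\sum_k(a_k^2+w_k)<\infty$. Conversely, all such data arise from an equivalent pair.

Let $X=\frac12\log(d\mu_1/d\mu_0)$, and let $\lambda$ be the image of the measure $e^X\mu_0$ under $X$. The laws of $X$ under $\mu_0$ and $\mu_1$ are $e^{-x}\lambda(dx)$ and $e^x\lambda(dx)$. Eq. (2) and a one-dimensional Gaussian integral give, for $-1\le s\le1$,
$$Z_{(1+s)/2}=\int e^{sx}\lambda(dx)=e^{\psi(s)},\tag{5}$$
where
$$\begin{aligned}\psi(s)&=\sum_k\Big[\psi_{a_k}(s)-w_k\frac{(1-s^2)(1-a_k^2)}{1-a_ks}\Big],\\ \psi_a(s)&=\tfrac14\log(1-a^2)-\tfrac s2\operatorname{artanh}a-\tfrac12\log(1-as).\end{aligned}\tag{6}$$
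We have $\psi_0=0$ and $\partial_a\psi_a(s)=-U'(a)(1-s^2)(1-a^2)/(1-as)$. Therefore
$$\psi(s)=-(1-s^2)\int\frac{1-t^2}{1-ts}\,n(dt),\tag{7}$$
where $n$ is the finite positive measure defined by
$$\int F\,dn=\sum_k\Big[\int_0^{a_k}F(t)U'(t)\,dt+w_kF(a_k)\Big].\tag{8}$$

The function $\psi$ is holomorphic off the real half-lines on which $a_ks\ge1$ for some $k$. The Laplace transform of a positive measure converges as far as it continues analytically along the real axis. Hence the second equality in (5) holds whenever $\sup_k a_k\operatorname{Re}s<1$. Also $|e^{\psi(s)}|\le1$ for $|\operatorname{Re}s|\le1$.

Since $\mathrm{KL}(\mu_1\|\mu_0)=2\psi'(1)$ and $\mathrm{KL}(\mu_0\|\mu_1)=-2\psi'(-1)$, Eqs. (1) and (7) yield
$$\frac J8=\int dn=\sum_k\big(U(a_k)+w_k\big),\qquad \mathrm{JS}_G=\int(1+t^2)\,n(dt).\tag{9}$$

Two operations will be used repeatedly. Exchanging $\mu_0$ and $\mu_1$ replaces $\psi(s)$ by $\psi(-s)$, that is, each $a_k$ by $-a_k$. Adjoining an independent location pair with parameter $\tau$ replaces $n$ by $n+\tau\delta_0$.

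**Lemma 1.** *Let $O=\int\min(d\mu_0,d\mu_1)$. Then*
$$\log2-\mathrm{JS}=\frac12\int_{\mathbb R}e^{\psi(it)}\frac{\operatorname{sech}(\pi t/2)}{1+t^2}\,dt,\qquad O=\frac1\pi\int_{\mathbb R}\frac{e^{\psi(it)}}{1+t^2}\,dt.\tag{10}$$

*Proof.* By definition, $O=\int e^{-|x|}d\lambda$ and $\log2-\mathrm{JS}=\int\eta\,d\lambda$, where
$$\eta(x)=\cosh x\,\log(2\cosh x)-x\sinh x.$$
The function $\eta$ decays exponentially and satisfies $\eta-\eta''=\operatorname{sech}$. Since $\operatorname{sech}x=\frac12\int e^{itx}\operatorname{sech}(\pi t/2)\,dt$, we get
$$\eta(x)=\frac12\int e^{itx}\frac{\operatorname{sech}(\pi t/2)}{1+t^2}\,dt.$$
Also $e^{-|x|}=\pi^{-1}\int e^{itx}(1+t^2)^{-1}dt$. Integrate both identities against $\lambda$. ∎

The location pair has $\psi(it)=-c(1+t^2)$, which gives the stated properties of $\mathcal L$. Those of $\mathcal G$ follow from (9).

We shall also need the product formula
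$$\operatorname{sech}(\pi t/2)=\prod_{j\ge0}\Big(1+\frac{t^2}{(2j+1)^2}\Big)^{-1}=\mathbb E\,e^{-t^2\Theta},\qquad \Theta=\sum_{j\ge0}\frac{E_j}{(2j+1)^2}.\tag{11}$$
Here and below, $E$ and the $E_j$ are independent exponential variables of mean one.

### 5.2 Proof of the upper bound

We first bound the overlap $O$.

**Proposition 1.** *We have $O\ge\operatorname{erfc}\sqrt{\mathrm{Ch}}$, with equality if and only if all $a_k$ vanish.*

*Proof.* We may assume $\mu_0\ne\mu_1$. Put $\kappa=\mathrm{Ch}>0$, let $s_*\in(-1,1)$ minimize $\psi$ on $[-1,1]$, and set
$$f(z)=\psi(s_*+z)+\kappa,\qquad z_\pm=\pm1-s_*.$$
Then $f(0)=f'(0)=0$, and $0\le f<\kappa$ on $(z_-,z_+)$.

The function $(s^2-1)/(1-ts)$ differs from $(1-t^2)s^2/(1-ts)$ by an affine function of $s$. Subtracting the tangent line at $s_*$ in (7) therefore gives
$$f(z)=z^2\int\frac{\rho(dt)}{1-tz},\tag{12}$$
where $\rho$ is the image of $(1-t^2)^2(1-ts_*)^{-3}n(dt)$ under $t\mapsto t/(1-ts_*)$. By (8), the support of $\rho$ is a compact interval $I_\rho\ni0$, possibly a single point, and
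$$\int(t-t_0)^{-2}\rho(dt)=\infty\qquad\text{for every }t_0\in I_\rho.\tag{13}$$

Let $\mathbb C_+$ be the upper half-plane. Taking the imaginary part of $f(z)/z$ in (12), we obtain
$$\operatorname{Re}f(z)=\frac{\operatorname{Re}z}{\operatorname{Im}z}\operatorname{Im}f(z)-\int\frac{\rho(dt)}{|1/z-t|^2},\qquad z\in\mathbb C_+.\tag{14}$$
In particular, $f$ omits $[0,\infty)$ on $\mathbb C_+$.

*Step 1: for each $y>0$, the equation $f(z)=-y$ has exactly one root $\zeta(y)\in\mathbb C_+$, and it is simple.*

With $u=1/z$, the equation reads $-yu=\int(u-t)^{-1}\rho(dt)$. A nonreal root satisfies
$$y=\int|u-t|^{-2}\rho(dt).\tag{15}$$
Suppose that $u_1,u_2$ are distinct roots in the lower half-plane, or that $u_1=u_2$ is a multiple root there. Subtraction, or differentiation, gives $y=\int(u_1-t)^{-1}(u_2-t)^{-1}\rho(dt)$. Together with (15), this implies
$$\int\Big|\frac1{u_1-t}-\frac1{\bar u_2-t}\Big|^2\rho(dt)=0.$$
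This is impossible, since the two fractions have imaginary parts of opposite signs.

The set of $y>0$ for which a root exists is open. It contains all small $y$, with $\zeta(0+)=0$, because $f''(0)>0$.

It is also closed in $(0,\infty)$. If $y_j\to y\in(0,\infty)$, the corresponding roots $u_j$ are bounded by (15). Let $u$ be a limit point. By (13), (15) and Fatou's lemma, $u\notin I_\rho$. If $u$ were real, then $u(u-t)>0$ on $I_\rho$ and $-y=\int[u(u-t)]^{-1}\rho(dt)>0$, which is absurd. So $u$ is a nonreal root. This proves the claim, and $\zeta$ is smooth by the implicit function theorem.

*Step 2: integration along $\zeta$.*

Let $\omega(z)=\pi^{-1}[\arg(z-z_+)-\arg(z-z_-)]$ be the harmonic measure of $[z_-,z_+]$ in $\mathbb C_+$. We claim that
$$O=e^{-\kappa}\Big(1-\int_0^\infty e^{-y}\omega(\zeta(y))\,dy\Big).\tag{16}$$
Shifting the line of integration in (10) to $\operatorname{Re}s=s_*$ and using conjugation symmetry gives
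$$O=\frac{e^{-\kappa}}\pi\operatorname{Im}\int_0^{i\infty}e^{f(z)}\Big(\frac1{z-z_-}-\frac1{z-z_+}\Big)dz.\tag{17}$$

By (6), $\psi$ extends continuously from $\mathbb C_+$ to the real axis away from the discrete set of points $1/a_k$. Its boundary values satisfy
$$\operatorname{Im}\psi(s)=\frac\pi2\operatorname{sgn}(s)\,\#\{k:a_ks>1\}.\tag{18}$$
Choose $r>2$ such that $s_*\pm r$ avoid that set. For each choice of sign, either $f(\pm r)>0$ or $\pm\operatorname{Im}f(\pm r)>0$.

Suppose that $\operatorname{Im}f(ir)<0$, and follow the circle $|z|=r$ clockwise from $ir$. As long as $\operatorname{Im}f\le0$, Eq. (14) gives $\operatorname{Re}f<0$. The alternative just stated for $f(r)$ forces $\operatorname{Im}f$ to vanish before the real axis is reached. If $\operatorname{Im}f(ir)>0$, the same argument applies counterclockwise. If $\operatorname{Im}f(ir)=0$, then $ir$ already lies on $\zeta$.

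In every case, an arc on which $|e^f|\le1$ joins $ir$ to a point $\zeta(y_r)$ of modulus $r$. The integral in (17) over this arc is $O(1/r)$, and $y_r\to\infty$ as $r\to\infty$. By Cauchy's theorem,
$$O=-e^{-\kappa}\lim_{r\to\infty}\int_0^{y_r}e^{-y}\,d\omega(\zeta(y)).$$
Since $\omega(\zeta(0+))=1$, integration by parts gives (16).

*Step 3: comparison of harmonic measures.*

As $f$ omits $[0,\infty)$, it has a holomorphic square root $\varphi:\mathbb C_+\to\mathbb C_+$. Let $\omega_0$ be the harmonic measure of $[-\sqrt\kappa,\sqrt\kappa]$ in $\mathbb C_+$.

At each point of $(z_-,z_+)$, both $\omega_0\circ\varphi$ and $\omega$ tend to $1$. At each real point outside $[z_-,z_+]$, $\omega$ tends to $0$. Thus $\omega_0\circ\varphi-\omega$ is a bounded harmonic function with nonnegative lower limits at all but finitely many boundary points. By the extended maximum principle [19], it is nonnegative. Hence
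$$\omega(\zeta(y))\le\omega_0(i\sqrt y).\tag{19}$$

If all $a_k$ vanish, then $f(z)=\kappa z^2$ and $z_\pm=\pm1$, so (19) is an equality. In this case $O$ is the overlap of $\mathcal N(0,1)$ and $\mathcal N(\sqrt{8\kappa},1)$, which is $\operatorname{erfc}\sqrt\kappa$. The right side of (19) depends only on $\kappa$ and $y$, so (16) proves the inequality for every pair.

If some $a_k\ne0$, then by (18) there is a real point outside $[z_-,z_+]$ where $f$ is nonreal. There $\omega_0\circ\varphi-\omega$ has a positive limit. It is then positive throughout $\mathbb C_+$, and the inequality is strict. ∎

*Proof of Theorem 2.* For $|s|,|t|\le1$ we have $(1-s^2)(1-t^2)\le1-ts$. Eqs. (7) and (9) then give $\mathrm{Ch}\le J/8\le\mathrm{JS}_G$.

Let $O_\tau$ be the overlap after adjoining an independent location pair with parameter $\tau$. The enlarged pair has exponent $\psi(s)-\tau(1-s^2)$, so its Chernoff information is at most $\mathrm{Ch}+\tau$. By (10), (11), Fubini's theorem and Proposition 1,
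$$\log2-\mathrm{JS}=\frac\pi2\,\mathbb E\big[e^\Theta O_\Theta\big]\ \ge\ \frac\pi2\,\mathbb E\big[e^\Theta\operatorname{erfc}\sqrt{\mathrm{Ch}+\Theta}\big].$$
If $C_0=C_1$, then $n=\mathrm{Ch}\cdot\delta_0$ and equality holds. In particular, the right side equals $\log2-\mathcal L(\mathrm{Ch})$. If $C_0\ne C_1$, Proposition 1 is strict for every enlarged pair, so the inequality is strict. ∎

### 5.3 Proof of the lower bound

By (9), we must minimize $\mathrm{JS}$ with the total mass of $n$ fixed. We first compute the effect of adding mass at a point. For a given pair, $y\in\mathbb R$ and $|a|<1$, define the positive functions
$$g(y)=\int\operatorname{sech}(x+y)\,\lambda(dx),\qquad R(a)=\mathbb E\,g(aE),\qquad \Gamma(a)=(1-a^2)R(a).$$
Note that $\Gamma(0)=R(0)=g(0)$. The Fourier formula for $\operatorname{sech}$ gives
$$R(a)=\frac12\int e^{\psi(it)}\frac{\operatorname{sech}(\pi t/2)}{1-iat}\,dt.\tag{20}$$
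Differentiating (10) with the help of (7) and (8), we find
$$\frac{\partial\,\mathrm{JS}}{\partial w_k}=\Gamma(a_k),\qquad \frac{\partial\,\mathrm{JS}}{\partial a_k}=U'(a_k)\Gamma(a_k)+w_k\Gamma'(a_k).\tag{21}$$
Here $\Gamma'$ is the derivative with the pair held fixed. The exponential decay of $\operatorname{sech}$ justifies differentiating under the integral. It also shows that $\Gamma'(a)$ is jointly continuous in $a$ and any finite set of the parameters.

For the scale pair, (21) shows that $\mathcal S$ increases strictly. It tends to $\log 2$ because $|e^{\psi_a(it)}|\le(1-a^2)^{1/4}$.

**Lemma 2.** *The function $g$ is log-concave.*

*Proof.* Truncating the series (6) gives pointwise approximations of $g$, so we may assume there are finitely many coordinates. Up to a constant factor, $\lambda$ is the law of $X$ under the geometric mixture. In standardized coordinates for that Gaussian measure,
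$$X=c+\sum_k\big(\tfrac12a_k\xi_k^2+b_k\xi_k\big),$$
with independent standard normal $\xi_k$. Write $X=c+X_+-X_-$, where $X_+$ collects the terms with $a_k\ge0$.

Both $X_\pm$ are convex functions of their respective coordinates. Both $X_\pm(\xi)-|\xi|^2/2$ are concave, since $|a_k|<1$. The density of $X_\pm+E$ at $y$ is proportional to
$$e^{-y}\int\mathbf 1_{\{X_\pm(\xi)\le y\}}\,e^{X_\pm(\xi)-|\xi|^2/2}\,d\xi.$$
The integrand is jointly log-concave in $(y,\xi)$. Marginals and convolutions of log-concave functions are log-concave [18], so these two densities are log-concave.

Let $Y$ be independent of $X$, with density $\pi^{-1}\operatorname{sech}y$. By the product in (11), $Y$ has the law of $E_0-E_1+Y'$. Here $Y'$ is an independent convergent sum of independent Laplace variables, so it has a log-concave law. Thus
$$X+Y\overset{d}=c+(X_++E_0)-(X_-+E_1)+Y'$$
has a log-concave density. That density is proportional to $g(-y)$. ∎

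The next lemma compares points on the same side of zero.

**Lemma 3.** *If $0<a<1$ and $\Gamma(a)\le\Gamma(0)$, then $\Gamma'<0$ on $[a,1)$. If $-1<a<0$ and $\Gamma(a)\le\Gamma(0)$, then $\Gamma'>0$ on $(-1,a]$.*

*Proof.* By symmetry, take $a>0$. Put $\ell=\Gamma(a)$ and $q(y)=g(y)-\ell\cosh y$. For $0<b<1$,
$$\int_0^\infty q(y)e^{-y/b}\,dy=\frac{b\,(\Gamma(b)-\ell)}{1-b^2}.\tag{22}$$
By Lemma 2, $\log(g/\cosh)$ is strictly concave. Its value at $0$ is at least $\log\ell$, and (22) vanishes at $b=a$. Hence there is $y_0>0$ with $q>0$ on $(0,y_0)$ and $q<0$ on $(y_0,\infty)$. Differentiating (22) at $b=a$ gives
$$\frac{a\,\Gamma'(a)}{1-a^2}=\frac1{a^2}\int_0^\infty(y-y_0)\,q(y)e^{-y/a}\,dy<0.$$
So $\Gamma'$ is negative at every positive point where $\Gamma\le\Gamma(0)$. Consequently $\Gamma$ stays below $\Gamma(0)$ on $(a,1)$, and the claim follows. ∎

To compare points on opposite sides of zero, we need two estimates for $R$.

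**Lemma 4.** *For every pair and all $A,B\in[0,1)$,*
$$\frac B{R(A)}+\frac A{R(-B)}\le\frac{(A+B)(1+AB)}{g(0)}.$$

*Proof.* For $|a|<1$, let $F(x)=[(1+a^2)\cosh x+a\sinh x]^{-1}$. A direct computation gives
$$\operatorname{sech}x-(F-aF')(x)=\frac{a^2F(x)^2}{\cosh x}\big(a^2\cosh^2x+a\cosh x\sinh x+\sinh^2x\big)\ge0.$$
Integration by parts yields $F(x)=\mathbb E(F-aF')(x+aE)\le\mathbb E\operatorname{sech}(x+aE)$.

Let $\beta$ be the mean of $\tanh x$ under the probability measure $\operatorname{sech}x\,\lambda(dx)/g(0)$. By Jensen's inequality,
$$R(a)\ge\int\frac{\operatorname{sech}x}{1+a^2+a\tanh x}\,\lambda(dx)\ge\frac{g(0)}{1+a^2+a\beta}.$$
Take reciprocals at $a=A$ and $a=-B$, and add them with weights $B$ and $A$. The terms containing $\beta$ cancel. ∎

We say that a pair has *type $(A,B,\tau)$* if
$$\psi(s)=\psi_A(s)+\psi_{-B}(s)-\tau(1-s^2),\qquad A,B\in[0,1),\quad\tau\ge0.$$

**Lemma 5.** *For a pair of type $(A,B,\tau)$ with $A>B$, put $\Delta=\operatorname{artanh}A-\operatorname{artanh}B$. Then*
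$$A\,R(A)-B\,R(-B)\le\Delta\,g(0).$$

*Proof.* Let $\psi^\circ=\psi_A+\psi_{-B}$, and let $\lambda^\circ$ have Laplace transform $e^{\psi^\circ}$. We have
$$2(\psi^\circ)'(s)=\frac A{1-As}-\frac B{1+Bs}-\Delta.$$
Therefore (20) gives
$$A\,R(A)-B\,R(-B)-\Delta\,g(0)=2\int x\,k(x)\,\lambda^\circ(dx),\tag{23}$$
where $k(x)=e^{-\tau}\,\mathbb E\operatorname{sech}(x+\sqrt{2\tau}\,\xi)$ and $\xi$ is standard normal. The function $k$ is even and log-concave, hence nonincreasing on $[0,\infty)$.

By (6), $\lambda^\circ$ is proportional to the law of $V-x_0$, where $V=(A\xi_1^2-B\xi_2^2)/2$ and $x_0=\Delta/2>0$. Let $p$ be the density of $V$, and put
$$d(x)=p(x_0+x)-p(x_0-x),\qquad x>0.$$
Since $\psi^\circ(1)=\psi^\circ(-1)$, we have $\int_0^\infty d(x)\sinh x\,dx=0$. We claim that $d$ changes sign exactly once, from negative to positive.

The density of $A\xi_1^2/2$ decreases strictly on $(0,\infty)$. Conditioning on $\xi_2$ shows that $p$ does too. Thus $d<0$ on $(0,x_0)$.

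If $B=0$, then $d>0$ on $(x_0,\infty)$. If $B>0$, convolving the two gamma densities gives
$$p(y)=c\,e^{by}K_0(b'|y|),\qquad b=\tfrac12(B^{-1}-A^{-1})>0,\quad b'=\tfrac12(B^{-1}+A^{-1}).$$
The Bessel function $K_0(r)=\int_0^\infty e^{-r\cosh t}dt$ is log-convex. It follows that
$$\frac{p(x_0+x)}{p(x_0-x)}=e^{2bx}\,\frac{K_0(b'(x+x_0))}{K_0(b'(x-x_0))}$$
increases strictly on $(x_0,\infty)$. So $d$ changes sign at most once, and the vanishing integral forces a change. This proves the claim.

Let $x_1$ be the point of sign change. The function $r(x)=xk(x)/\sinh x$ decreases on $(0,\infty)$, so
$$\int_0^\infty xk(x)d(x)\,dx=\int_0^\infty\big(r(x)-r(x_1)\big)\,d(x)\sinh x\,dx\le0.$$
Hence (23) is nonpositive. ∎

**Proposition 2.** *For a pair of type $(A,B,\tau)$ with $A>B\ge0$, we have $\Gamma(A)<\Gamma(-B)$.*

*Proof.* Suppose instead that $\Gamma(-B)\le\Gamma(A)=\ell$. Then $R(A)=\ell/(1-A^2)$ and $R(-B)\le\ell/(1-B^2)$. Since $B(1-A^2)+A(1-B^2)=(A+B)(1-AB)$, Lemma 4 gives
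$$\frac\ell{g(0)}\ge\frac{1-AB}{1+AB}.$$
Lemma 5 now gives
$$\Delta\ge\frac\ell{g(0)}\cdot\frac{(A-B)(1+AB)}{(1-A^2)(1-B^2)}\ge\frac{(A-B)(1-AB)}{(1-A^2)(1-B^2)}=\sinh\Delta\,\cosh\Delta.$$
This is impossible, because $\Delta>0$. ∎

*Proof of Theorem 3.* The case $J=0$ is trivial. Fix $M=J/8>0$ and a nonempty finite or countable index set. Consider all data $(a_k,w_k)$ on this set, together with one additional location pair of parameter $\tau\ge0$, subject to
$$\tau+\sum_k\big(U(a_k)+w_k\big)=M.\tag{24}$$
We show that any minimizer of $\mathrm{JS}$ under (24) has exactly one nonzero $a_k$, and has $\tau=0$ and all $w_k=0$.

*Step 1: $w_k=0$ whenever $a_k\ne0$.*

Suppose that $w_k>0$ and $a_k\neq0$. Transferring mass from $w_k$ to $\tau$ cannot decrease $\mathrm{JS}$, so $\Gamma(a_k)\le\Gamma(0)$ by (21). Lemma 3 gives $\Gamma'(a_k)\ne0$.

We may vary $a_k$ in either direction while keeping $U(a_k)+w_k$ fixed. By (21), this changes $\mathrm{JS}$ at the nonzero rate $w_k\Gamma'(a_k)$, a contradiction.

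The remaining $w_k$ have $a_k=0$ and can be absorbed into $\tau$ without changing $n$. We assume from now on that all $w_k$ vanish.

*Step 2: at most one $a_k$ is positive and at most one is negative.*

Suppose that $0<a_2\le a_1$. Transferring mass from $U(a_2)$ to $\tau$ shows that $\Gamma(a_2)\le\Gamma(0)$. By Lemma 3, $\Gamma'<0$ on $[a_2,a_1]$.

Now transfer mass $\epsilon$ from $U(a_2)$ to $U(a_1)$, and let $\Gamma_\epsilon$ belong to the resulting pair. For small $\epsilon>0$ we have $a_1(\epsilon)>a_2(\epsilon)$, and $\Gamma_\epsilon'<0$ between these points by continuity. Thus
$$\frac{d\,\mathrm{JS}}{d\epsilon}=\Gamma_\epsilon(a_1(\epsilon))-\Gamma_\epsilon(a_2(\epsilon))<0,$$
contradicting minimality. The argument for negative values is symmetric.

*Step 3: only one term remains.*

After exchanging the measures if necessary, the minimizer has type $(A,B,\tau)$ with $A\ge B$.

If $B>0$, transfer mass $\epsilon$ from $U(B)$ to $U(A)$. Then $A(\epsilon)>B(\epsilon)$ for small $\epsilon>0$, and $\mathrm{JS}$ decreases strictly by (21) and Proposition 2. Hence $B=0$.

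If $\tau>0$, transfer mass from $\tau$ to $U(A)$. By Proposition 2 with $B=0$, this also decreases $\mathrm{JS}$ strictly. Hence $\tau=0$ and $U(A)=M$. The minimizer therefore has the data of the scale pair, and its divergence is $\mathcal S(v)$.

*Step 4: conclusion.*

For a finite index set, (24) defines a compact set, because $U(a)\to\infty$ as $|a|\to1$. A minimizer exists, and the inequality follows.

For a countable index set, truncate the data. Then $J$ converges by (9), and $\mathrm{JS}$ converges by dominated convergence in (10). The inequality follows from the continuity of $\mathcal S$.

Finally, a pair attaining equality is a minimizer under (24), in any dimension. Steps 1–3 show that all its $w_k$ vanish and exactly one $a_k$ does not. This means that $m_0=m_1$ and $C_1-C_0$ has rank one. Conversely, such a pair has the same $\psi$ as the scale pair, up to reflection, and so attains equality. ∎

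### 5.4 Proof of the exact range and of its consequences

**Lemma 6.** *Let $n^*$ be the measure (8) of the scale pair with the same Jeffreys divergence as $(\mu_0,\mu_1)$, and let $[0,A^*]$ be its support. Then $|a_k|\le A^*$ for all $k$, and*
$$\int F(|t|)\,n(dt)\le\int F(t)\,n^*(dt)$$
*for every nondecreasing function $F$ on $[0,A^*]$.*

*Proof.* Let $A=\max_k|a_k|$. By (9), $U(A)\le J/8=U(A^*)$, so $A\le A^*$. Both $n^*$ and the image of $n$ under $t\mapsto|t|$ dominate the measure $U'(t)\,dt$ on $[0,A]$. After this common part is removed, the two remainders have equal mass. The remainder of $n^*$ lies in $[A,A^*]$, and the other lies in $[0,A]$. ∎

*Proof of Theorem 1.* The upper bound and its equality case follow from Theorem 2, since $\mathcal L$ is increasing and $\mathrm{Ch}=G$ when $C_0=C_1$.

Let $v^*$ be the variance ratio in Theorem 3. Lemma 6 with $F(t)=1+t^2$ gives $G\le\mathcal G(v^*)$. Therefore
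$$\mathrm{JS}\ge\mathcal S(v^*)\ge\mathcal S(\mathcal G^{-1}(G)).$$
Equality throughout requires $m_0=m_1$ and $\mathrm{rank}(C_1-C_0)\le1$, by Theorem 3. For such pairs both steps are equalities.

On $\mathbb R$, let $v_1$ run from $1$ to $\mathcal G^{-1}(G)$, and set $w_1=(G-\mathcal G(v_1))/(1+a_1^2)$. By (9), this is a continuous path with $\mathrm{JS}_G=G$ from the location pair to the scale pair. Along it, $\mathrm{JS}$ takes every value in (4). ∎

*Proof of Corollary 1.* Let $s=2\theta-1\ge1$, and let $v^*$ and $A^*$ be as above. If $sA^*<1$, Eqs. (5) and (7) give
$$D_\theta(\mu_1\|\mu_0)=4\theta\int F\,dn,\qquad F(t)=\frac{1-t^2}{1-ts}.$$
We have $F(t)\le F(|t|)$. Moreover, $F$ increases on $[0,A^*]$, because its derivative has the sign of $s(1+t^2)-2t>0$. Lemma 6 yields
$$D_\theta(\mu_1\|\mu_0)\le D_\theta\big(\mathcal N(0,v^*)\,\|\,\mathcal N(0,1)\big).$$
If $sA^*\ge1$, the right side is infinite and this inequality is trivial. The right side is nondecreasing in the variance ratio on $[1,\infty)$, and $v^*\le v$ by Theorem 3. ∎

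*Proof of Corollary 2.* The measures $\mu_i^\gamma$ have the form required in (3), with
$$C_*=\gamma K,\qquad x_i=m_i/\sqrt\gamma,\qquad T_i=I+C_i/\gamma.$$
In particular, they are nondegenerate and equivalent. Here $T=C_\gamma/\gamma$ and $x=m_\gamma/\sqrt\gamma$, so (3) gives $\mathrm{JS}_G(\mu_0^\gamma\|\mu_1^\gamma)=\mathrm{JS}_G^\gamma(\mu_0\|\mu_1)$. Theorem 1 gives the bounds.

Taking $C_0=C_1=0$ attains the upper bound. Taking $m_0=m_1$, $C_0=0$ and $C_1$ of rank at most one attains the lower bound. In each family, $G$ takes every nonnegative value. ∎

## References

1. P. Biane, J. Pitman, M. Yor. Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. Amer. Math. Soc.* 38, 2001.
2. V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
3. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
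4. R. Dorent, P. Golland, W. Wells III. Connecting Jensen-Shannon and Kullback-Leibler divergences: a new bound for representation learning. arXiv:2510.20644.
5. B. Fuglede, F. Topsøe. Jensen-Shannon divergence and Hilbert space embedding. *Proc. IEEE ISIT*, 2004.
6. P. Harremoës. Bounds on tail probabilities in exponential families. arXiv:1601.05179.
7. P. Harremoës, I. Vajda. On pairs of $f$-divergences and their joint range. *IEEE Trans. Inform. Theory* 57, 2011.
8. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
9. A. Kolchinsky, B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy* 19, 2017.
10. M. Kwaśnicki. Fluctuation theory for Lévy processes with completely monotone jumps. arXiv:1811.06617.
11. J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inform. Theory* 37, 1991.
12. R. Lugannani, S. Rice. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12, 1980.
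13. H. Q. Minh, F. Nielsen. Geometric Jensen-Shannon divergence between Gaussian measures on Hilbert space. arXiv:2506.10494.
14. F. Nielsen. On the Jensen-Shannon symmetrization of distances relying on abstract means. *Entropy* 21, 2019.
15. F. Nielsen. Two tales for a geometric Jensen-Shannon divergence. arXiv:2508.05066.
16. F. Nielsen, K. Okamura. A note on the $f$-divergences between multivariate location-scale families with either prescribed scale matrices or location parameters. arXiv:2204.10952.
17. F. Nielsen, K. Sun. Guaranteed bounds on the Kullback-Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities. arXiv:1606.05850.
18. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
19. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
20. Y. Zhang, W. Liu, Z. Chen, J. Wang, K. Li. On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2102.05485.
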